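# Existential Quantifiers and the Limits of Tractable Entailment in Separation Logic with Deterministic Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Echenim and Peltier proved that entailment between quantifier-free symbolic heaps is in PTIME when the predicates are defined by loc-deterministic P-rules of bounded width. We study the same rules when the right-hand side may contain existential quantifiers. One quantified location makes the problem EXPTIME-hard for rules of width 3, and 2-EXPTIME-hard if the arity is unbounded. Two quantified locations and two quantified data variables make it undecidable, even for a fixed set of rules and a fixed right-hand side containing a single disequation. These numbers are optimal: the problem is in 2-EXPTIME whenever at most one location, or at most one data variable, is quantified. For deterministic P-rules that may also contain disequations between data, the quantifier-free problem is decidable, and one quantifier of either kind makes it undecidable.

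## 1. Introduction

Separation Logic (SL) [15] is an assertion language for programs that handle pointers. The atom $x\mapsto(y_1,\dots,y_n)$ describes one memory cell, and $\phi*\psi$ describes a heap that splits into a model of $\phi$ and a model of $\psi$. Unbounded structures are described by inductive rules, such as:

$$\mathtt{als}(x,y)\Leftarrow x\mapsto(y)\qquad\qquad \mathtt{als}(x,y)\Leftarrow x\mapsto(z)*\mathtt{als}(z,y)\wedge y\not\approx z$$

Verification conditions are typically entailments between *symbolic heaps*, which combine such atoms with equations, disequations and existential quantifiers. The quantifiers serve to mention cells that no program variable points to. For instance, $\exists y.\,\mathtt{als}(x,y)*r(y)$ states that some proper suffix of the list at $x$ satisfies $r$.

Entailment is undecidable for arbitrary rules [1]. For progressing, connected and established rules it is decidable [11] and 2-EXPTIME-complete [5, 6, 13]. Establishment can be replaced by the requirement that every disequation involve a free variable [6, 7], but it cannot be dropped [8]. At the other end of the scale, entailment is polynomial for list segments [4], and Echenim and Peltier [10] found a polynomial fragment with user-defined predicates. Their *P-rules* define predicates that allocate exactly one parameter and may store arbitrary data. A set of such rules is *deterministic* if its rules do not overlap, and *loc-deterministic* if, in addition, their disequations only compare locations. They prove that entailment is in PTIME for loc-deterministic rules of bounded width. They also show that it is PSPACE-hard when the arity is unbounded, and co-NP-hard when the rules may compare data. All the formulas in [10] are quantifier-free.

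In the present paper, we keep these rules and ask how many quantifiers the right-hand side can afford. Let $a$ and $b$ be the numbers of quantified location and data variables. We prove the following classification, in which the PTIME entry is the theorem of [10].

| Quantifiers | loc-deterministic rules | deterministic rules |
|---|---|---|
| $a=b=0$ | PTIME for bounded width | decidable |
| $a=0$, $b\ge1$ | in 2-EXPTIME | undecidable |
| $a\ge1$, and $a=1$ or $b\le1$ | 2-EXPTIME-complete | undecidable |
| $a\ge2$ and $b\ge2$ | undecidable | undecidable |

In the third row, the loc-deterministic problem is EXPTIME-complete when the width of the rules and the size of the two formulas are bounded by a large enough constant. The lower bound already holds for entailments $p(x)\vdash\exists y.\,q(x,y)*r(y)$ with rules of width 3. The theorem of [10] therefore fails unconditionally with one quantified location. Without a bound on the arity, this one quantifier restores the full complexity of the established fragment.

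Our reductions use a classical scheme: the left-hand side generates candidate computations and the right-hand side recognizes the faulty ones. The scheme is applied to tree automata in [16] and to SL in [5, 9]. Detecting a fault through one equality and one disequality of data is also standard for register automata [14] and for queries on data trees [2]. The closest SL reduction, that of [9], uses overlapping rules containing theory atoms, a disjunction and six quantified variables. Here the rules cannot guess anything, and in the loc-deterministic case they cannot state that two data values differ.

Our decision procedure is a variant of the profile constructions of [6, 12], and the idea of making a counter-model as generic as possible comes from [6]. The case $b\le1$ is close to the results of [6, 7]. The main new case is $a=1$ with $b\ge2$, where non-allocated quantified variables may be compared with each other. It lies outside the decidable classes cited above, and its proof depends on determinism.

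Section 2 recalls the logic and Section 3 gives the lower bounds. Section 4 describes a procedure that searches for counter-models with small interfaces. Section 5 shows that such counter-models suffice and derives the classification. Section 6 lists the cases whose complexity remains open.

## 2. Definitions

### 2.1. Syntax

We use the framework of [10]. There is a sort $\mathtt{loc}$ of *locations*, and the other sorts are *data* sorts. A term is a variable or a constant, and all constants are data. A *spatial atom* is a points-to atom $x\mapsto(\vec t\,)$ or a predicate atom $p(x,\vec t\,)$, where the location variable $x$ is its *root*. A *spatial formula* is a separating conjunction of spatial atoms. A *pure formula* is a conjunction of equations and disequations between terms of the same sort.

**Definition 2.1.** A *P-rule* has the form
$$p(x_1,\dots,x_n)\Leftarrow x_1\mapsto(\vec t\,)*q_1(z_1,\vec u_1)*\dots*q_m(z_m,\vec u_m)\wedge\chi ,$$
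where the *parameters* $x_i$ are distinct variables and:

1. $\chi$ is a conjunction of disequations $u\not\approx v$, where $u$ is a parameter or a term of $\vec t$, and $v$ is a term of $\vec t$ that is not a parameter;
2. $z_1,\dots,z_m$ list, without repetition, the location variables of $\vec t$ that are not parameters;
3. every term of $\vec u_i$ is a parameter, a term of $\vec t$ or a constant.

**Definition 2.2.** A finite set $\mathfrak R$ of P-rules is *deterministic* if, for any two distinct rules for the same predicate, renamed apart, the formula $\vec x\approx\vec x'\wedge\vec t\approx\vec t'\wedge\chi\wedge\chi'$ is unsatisfiable. Tuples of different lengths or sorts are never equal. The set is *loc-deterministic* if moreover all its disequations are between locations. Its *width* is the maximum of the arities of its predicates and the lengths of its tuples $\vec t$.

**Example 2.3.** Loc-deterministic rules can test their parameters, provided the heap contains suitable cells. Consider:

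$$\begin{array}{ll}
p(x,y)\Leftarrow x\mapsto(z,z)*p_1(z)\wedge y\not\approx z\qquad & q(x,u)\Leftarrow x\mapsto(u,0,z)*q_1(z)\\
p(x,y)\Leftarrow x\mapsto(y,z)*p_2(z) & q(x,u)\Leftarrow x\mapsto(1,u,z)*q_2(z)
\end{array}$$

The rules of $p$ do not overlap, and on a cell containing $(\ell,\ell)$ they test whether $y=\ell$. The rules of $q$ do not overlap either, since $u$ cannot be both $1$ and $0$. On a cell containing $(1,0,\ell)$ they branch on the bit $u$.

**Definition 2.4.** A *sequent* is an expression $\phi\wedge\xi\vdash_{\mathfrak R}\exists\vec w.\,(\psi\wedge\zeta)$, where $\phi,\psi$ are spatial, $\xi,\zeta$ are pure, and $\vec w$ does not occur on the left. For $a,b\in\mathbb N\cup\{\infty\}$, it has *prefix* $(a,b)$ if $\vec w$ contains at most $a$ location variables and at most $b$ data variables.

Existential quantifiers on the left could simply be deleted. In [10] it is also assumed that all predicates are productive and that no location parameter is useless. Both conditions can be enforced by a polynomial preprocessing, and we do not need them.

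### 2.2. Semantics

Each sort denotes a countably infinite set of *values*. Distinct constants denote distinct values, with which we identify them. A *store* $\mathfrak s$ maps variables to values. A *heap* $\mathfrak h$ is a finite set of *cells* $\ell\mapsto(v_1,\dots,v_n)$ with distinct *addresses* $\ell$, and the $v_i$ are the *fields* of the cell. A *ground atom* is a predicate applied to values.

An *instance* of a rule is given by values for its variables that satisfy its disequations. It has a *head*, a cell and a list of *calls*, the head and the calls being ground atoms. Definitions 2.1 and 2.2 give the following facts.

- **(F1)** The root of the head is the address of the cell, and the roots of the calls are fields of the cell. Every argument of a call is an argument of the head, a field or a constant. Every location of the instance is an argument of the head or the root of a call.
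- **(F2)** If $\mathfrak R$ is deterministic, then the head and the cell determine the rule and its instance.

**Definition 2.5.** A *partial derivation* on $\mathfrak h$ is a forest whose nodes are the addresses of $\mathfrak h$. Each node is labeled by an instance whose cell is the cell of $\mathfrak h$ at that address. The children of a node are attached to distinct calls of its instance, and the head of a child equals the call to which it is attached. A call with no child is *open*. A *derivation* is a partial derivation with no open call.

Let $\psi$ consist of predicate atoms. A derivation *of $\psi$ under $\mathfrak s$* has one tree for each atom $\beta$ of $\psi$, with head $\mathfrak s(\beta)$. The pair $(\mathfrak s,\mathfrak h)$ satisfies $\psi$ iff there is such a derivation on $\mathfrak h$. This is the usual least fixpoint semantics. A points-to atom in a sequent can be read as a fresh predicate with the single rule $p(x,\vec u)\Leftarrow x\mapsto(\vec u)$, which preserves determinism. Pure formulas and quantifiers have their usual meaning.

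A *counter-model* of a sequent satisfies its left-hand side but not its right-hand side. A sequent is *valid* if it has no counter-model.

## 3. Lower Bounds

One data sort suffices throughout this section.

### 3.1. One Quantified Location

We first show that one quantifier can launch an automaton, equipped with a binary counter, from an arbitrary node of a tree.

Let $G$ be a grammar with productions $\pi:X\to X_0\dots X_{j-1}$, where $0\le j\le2$. Its *trees* are its finite derivation trees, with nodes labeled by productions. For $e\in\{0,1\}$, the *$e$-path* from a node goes down to a leaf and takes child $e$ at every binary node. Given $r\ge0$, the *word* of a path with labels $\pi_1,\pi_2,\dots$ is $(\pi_1,c_1)(\pi_2,c_2)\dots$, where $c_i=1$ if $2^r$ divides $i$ and $c_i=0$ otherwise. Given a complete deterministic finite automaton $\mathcal A$, a tree is *faulty* if $\mathcal A$ accepts the word of the $e$-path from some node, for some $e$.

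**Lemma 3.1.** *From $G$, $\mathcal A$ and $r$ (in unary) one can compute in polynomial time a loc-deterministic set $\mathfrak R$, with tuples of length at most $3$ and arities at most $\max(2,r+1)$, such that*
$$\mathtt{top}(x)\vdash_{\mathfrak R}\exists y.\ \mathtt{ctx}(x,y)*\mathtt{start}(y)\tag{1}$$
*is valid iff all the trees of $G$ are faulty.*

*Proof.* We view productions as constants distinct from $0$ and $1$. A node is represented by a chain of two *gates*, $r$ *probes* and one *label cell*. With $X_{\mathrm{init}}$ the start symbol, the rules for the left-hand side are:

$$\begin{array}{rcll}
\mathtt{top}(x)&\Leftarrow&x\mapsto(0,z)*X_{\mathrm{init}}^0(z)\\
X^i(x)&\Leftarrow&x\mapsto(i,z)*X^{i+1}(z)&\text{for }i=0,1\\
X^i(x)&\Leftarrow&x\mapsto(1,0,z)*X^{i+1}(z)&\text{for }2\le i\le r+1\\
X^{r+2}(x)&\Leftarrow&x\mapsto(\pi,z_0,\dots,z_{j-1})*\mathop{\ast}_{i<j}X_i^0(z_i)&\text{for }\pi:X\to X_0\dots X_{j-1}
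\end{array}$$

The models of $\mathtt{top}(x)$ are the tree-shaped heaps that represent trees of $G$, preceded by one extra cell at $x$.

Every tuple above has the form $(\vec c,z_0,\dots,z_{j-1})$, where $\vec c$ consists of constants. For each such tuple and each $J\subseteq\{0,\dots,j-1\}$ we add the following rules, in which $z_i'$ is $y$ if $i\in J$ and $z_i$ otherwise:

$$\begin{array}{rcl}
\mathtt{any}(x)&\Leftarrow&x\mapsto(\vec c,z_0,\dots,z_{j-1})*\mathop{\ast}_{i<j}\mathtt{any}(z_i)\\
\mathtt{ctx}(x,y)&\Leftarrow&x\mapsto(\vec c,z'_0,\dots,z'_{j-1})*\mathop{\ast}_{i\notin J}\mathtt{ctx}(z_i,y)\wedge\bigwedge_{i\notin J}y\not\approx z_i
\end{array}$$

In a model of $\mathtt{top}(x)$, the predicate $\mathtt{any}$ holds for every subtree, and $\mathtt{ctx}(x,y)$ allocates everything except the subtree at $y$. Hence the right-hand side of (1) holds iff $\mathtt{start}$ holds for the subtree at some address other than $x$.

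Let $q_0$ and $\delta$ be the initial state and the transition function of $\mathcal A$. We use predicates $\mathtt{run}^{e,q}_{i,c}(x,u_1,\dots,u_r)$, where $q$ is a state, $e,c\in\{0,1\}$ and $1\le i\le r+1$. Below, $g\in\{0,1\}$ and $q'=\delta(q,(\pi,c))$.

$$\begin{array}{rcll}
\mathtt{start}(x)&\Leftarrow&x\mapsto(e,z)*\mathtt{run}^{e,q_0}_{1,1}(z,0,\dots,0)\\
\mathtt{run}^{e,q}_{1,1}(x,\vec u)&\Leftarrow&x\mapsto(g,z)*\mathtt{run}^{e,q}_{1,1}(z,\vec u)\\
\mathtt{run}^{e,q}_{i,c}(x,\vec u)&\Leftarrow&x\mapsto(u_i,0,z)*\mathtt{run}^{e,q}_{i+1,c}(z,\vec u[i:=1-c])&i\le r\\
\mathtt{run}^{e,q}_{i,c}(x,\vec u)&\Leftarrow&x\mapsto(1,u_i,z)*\mathtt{run}^{e,q}_{i+1,0}(z,\vec u[i:=c])&i\le r\\
\mathtt{run}^{e,q}_{r+1,c}(x,\vec u)&\Leftarrow&x\mapsto(\pi,z)*\mathtt{run}^{e,q'}_{1,1}(z,\vec u)\\
\mathtt{run}^{e,q}_{r+1,c}(x,\vec u)&\Leftarrow&x\mapsto(\pi,z_0,z_1)*\mathtt{run}^{e,q'}_{1,1}(z_e,\vec u)*\mathtt{any}(z_{1-e})\\
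\mathtt{run}^{e,q}_{r+1,c}(x,\vec u)&\Leftarrow&x\mapsto(\pi)&q'\text{ accepting}
\end{array}$$

The two rules for probes do not overlap, as in Example 2.3. Two rules of $\mathtt{ctx}$ with different sets $J$ are separated by a disequation. All other pairs of rules are separated by a length or a constant. Thus the set is loc-deterministic.

On a probe, the first rule applies iff $u_i=1$ and the second iff $u_i=0$. So the probes of a node add $1$ to the binary counter $\vec u$, with $c$ as the carry. At the label cell of the $i$-th visited node, we therefore have $c=1$ iff $2^r$ divides $i$. Consequently, $\mathtt{start}$ holds at gate $e$ of a node iff $\mathcal A$ accepts the word of the $e$-path from that node. It never holds at a probe or a label cell. ∎

**Theorem 3.2.** *For loc-deterministic rules, the validity of sequents of the form (1) is EXPTIME-hard if the width is at most $3$. It is 2-EXPTIME-hard if the arity is unbounded, even with tuples of length at most $3$.*

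*Proof.* Alternating polynomial space equals EXPTIME and alternating exponential space equals 2-EXPTIME [3]. Fix an alternating one-tape machine $M$ that uses at most $m=m'2^r>|w|$ tape cells on input $w$. In the first case $r=0$ and $m'$ is polynomial in $|w|$. In the second case $m'=1$ and $r$ is polynomial in $|w|$.

Configurations are words over an alphabet $\Gamma$, the state being attached to the scanned symbol. We may assume that $M$ always halts, that the initial state is not a halting state, and that each existential or universal configuration $C$ has two successors $C^0,C^1$.

A *row* is a nonempty word over $\Gamma\times\Gamma$, seen as a pair made of an upper and a lower word. We consider trees of rows. Each row is a chain of nodes, and the children of its last node are the first nodes of its child rows. We require that:

- the root row is $(C,C)$, where $C$ is the initial configuration padded with any number of blanks;
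- no lower word is rejecting, and a row with an accepting lower word has no child;
- a row with an existential lower word has one child, of the form $(E,E^e)$ for some $e$;
- a row with a universal lower word has two children, of the forms $(E_0,E_0^0)$ and $(E_1,E_1^1)$.

Here $E,E_0,E_1$ are arbitrary configurations. Since the pairs $(E,E^e)$ form a regular language, these trees are generated by a grammar $G$ of size $O(|w|)$. We choose $G$ so that a production determines the letter of its node and whether that node is first or last in its row.

Call a tree *correct* if all its rows have length $m$ and the upper word of each non-root row is the lower word of its parent. A correct tree exists iff $M$ accepts $w$.

Say that a path from a node $\nu$ is *good* if it has an $(m+1)$-th node $\nu'$ such that:

- $\nu'$ lies in the row that follows the row of $\nu$ on the path;
- $\nu'$ is first in its row iff $\nu$ is, and last in its row iff $\nu$ is;
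- the upper letter of $\nu'$ is the lower letter of $\nu$.

Let $\mathcal A$ accept the word of a path iff the path leaves its first row and is not good. The node $\nu'$ comes just after the $m'$-th letter with $c_i=1$, so $\mathcal A$ has polynomial size.

A correct tree is not faulty. Conversely, consider a row $R$ and a child row $R'$ in a tree that is not faulty, and choose $e$ leading from $R$ to $R'$. The $e$-path from the first node of $R$ shows that $|R|=m$. The one from its last node shows that $|R'|=m$. The $e$-paths from all the nodes of $R$ then show that the upper word of $R'$ is the lower word of $R$. Every row has a parent or a child, so the tree is correct.

By Lemma 3.1, (1) is valid iff $M$ rejects $w$. Both classes are closed under complement. ∎

### 3.2. Two Quantified Locations and Two Quantified Data

The counter above measures a distance fixed in advance. To obtain undecidability, we use data values to identify the columns of a computation of arbitrary width.

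Fix a deterministic Turing machine $M$ with an undecidable halting problem, whose configurations are words over $\Gamma$. Let $\Sigma=\Gamma\times\Gamma\times\{0,1\}$, and let $\varepsilon(t)$ be the last component of $t\in\Sigma$. A *row* is now a word over $\Sigma$ in which exactly the last letter has $\varepsilon(t)=1$. Let $V$ be the set of pairs $(t,t')$ such that the lower letter of $t$ is the upper letter of $t'$ and $\varepsilon(t)=\varepsilon(t')$.

Let $K$ be the regular language of the concatenations of rows such that:

- the first row is $(C,C)$, where $C$ is an initial configuration ending with at least two blanks;
- every other row is $(E,E')$, where $E'$ is the successor of the configuration $E$;
- the last lower word is halting.

A word of $K$ is *correct* if adjacent rows have the same length and are related by $V$ letter by letter. For an input $w$, let $t_1\dots t_m$ be the prefix of a first row that spells $w$ and one blank. Then $M$ halts on $w$ iff $t_1\dots t_m$ extends to a correct word of $K$.

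Take a complete deterministic automaton for $K$, with transition function $\delta$. We view the letters $t\in\Sigma$ as constants and define:

$$\begin{array}{rcll}
p_q(x,u)&\Leftarrow&x\mapsto()&q\text{ accepting}\\
p_q(x,u)&\Leftarrow&x\mapsto(z,z)*p'_q(z,u)\\
p'_q(x,u)&\Leftarrow&x\mapsto(t,u,v,z)*p_{\delta(q,t)}(z,v)&\varepsilon(t)=0\\
p'_q(x,u)&\Leftarrow&x\mapsto(t,u,v,z)*p_{\delta(q,t)}(z,0)&\varepsilon(t)=1
\end{array}$$

Let $q$ be the state reached on $t_1\dots t_m$. Let $u_0$ be the constant $0$ and $u_1,\dots,u_m$ be variables. We set
$$\phi_w=\mathop{\ast}_{i=1}^{m}\big(x_i\mapsto(x_i',x_i')*x_i'\mapsto(t_i,u_{i-1},u_i,x_{i+1})\big)*p_q(x_{m+1},u_m).$$

The models of $\phi_w$ are the lists, ending with $()$, in which each position $i$ is represented by two cells
$$\ell_i\mapsto(\ell_i',\ell_i'),\qquad \ell_i'\mapsto(t_i,\alpha_i,\beta_i,\ell_{i+1}),$$
subject to three conditions. The letters form an extension of $t_1\dots t_m$ in $K$. We have $\alpha_i=0$ at the start of each row. We have $\alpha_{i+1}=\beta_i$ whenever $\varepsilon(t_i)=0$.

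**Definition 3.3.** Let $i<j$ be positions with $\alpha_i=\alpha_j$. They *match* if $j$ lies in the row following that of $i$, $(t_i,t_j)\in V$ and $\beta_i=\beta_j$. If they do not match, then the pair $(i,j)$ is called:

- a *defect* if $j$ lies in the row following that of $i$;
- a *break* if no position $i'$ with $i<i'<j$ has $\alpha_{i'}=\alpha_i$.

**Lemma 3.4.** *The following are equivalent: (i) $M$ halts on $w$; (ii) $\phi_w$ has a model with no break; (iii) $\phi_w$ has a model with no defect.*

*Proof.* Assume (i). Take a correct word and distinct values $\gamma_1=0,\gamma_2,\dots$, and put $\alpha=\gamma_c$ and $\beta=\gamma_{c+1}$ throughout column $c$. This model has no break.

In a model with no break, the next occurrence of a value among the $\alpha_i$, if any, is exactly one row further. Two occurrences in adjacent rows are thus consecutive occurrences, so they match. Hence (ii) implies (iii).

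Finally, consider two adjacent rows in a model with no defect. Their first positions both have $\alpha=0$. If their $c$-th positions have the same $\alpha$, then they match. By the definition of $V$, either both end their rows or neither does. In the latter case their $\beta$ values agree, so the $(c+1)$-th positions have the same $\alpha$. By induction on $c$, the word is correct. ∎

**Theorem 3.5.** *There is a fixed loc-deterministic set $\mathfrak R$ of width $4$, with at most one predicate atom in each rule body, for which it is undecidable whether a given spatial formula entails*
$$\exists y\,y'\,d\,d'.\ \big(\mathtt{seg}(x_1,y)*\mathtt{from}(y,y',d,d')\big)\wedge d\not\approx d'.\tag{2}$$
*Here $y,y'$ are locations and $d,d'$ are data.*

*Proof.* We add the following rules, for all $t,t'\in\Sigma$ and $c\in\{0,1\}$:

$$\begin{array}{rcll}
\mathtt{seg}(x,y)&\Leftarrow&x\mapsto(y,y)\\
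\mathtt{seg}(x,y)&\Leftarrow&x\mapsto(z,z)*\mathtt{seg}(z,y)\wedge y\not\approx z\\
\mathtt{seg}(x,y)&\Leftarrow&x\mapsto(t,u,v,z)*\mathtt{seg}(z,y)\\[2pt]
\mathtt{from}(x,y,d,d')&\Leftarrow&x\mapsto(t,u,d,z)*\mathtt{scan}_{t,\varepsilon(t)}(z,y,u,d')\\[2pt]
\mathtt{scan}_{t,c}(x,y,u,d')&\Leftarrow&x\mapsto(z,z)*\mathtt{scan}_{t,c}(z,y,u,d')\wedge y\not\approx z\\
\mathtt{scan}_{t,c}(x,y,u,d')&\Leftarrow&x\mapsto(t',u',v',z)*\mathtt{scan}_{t,c+\varepsilon(t')}(z,y,u,d')&c+\varepsilon(t')\le1\\
\mathtt{scan}_{t,1}(x,y,u,d')&\Leftarrow&x\mapsto(y,z)*\mathtt{hit}_t(z,u,d')\\[2pt]
\mathtt{hit}_t(x,u,d')&\Leftarrow&x\mapsto(t',u,d',z)*\mathtt{rest}(z)&(t,t')\in V\\
\mathtt{hit}_t(x,u,d')&\Leftarrow&x\mapsto(t',u,v',z)*\mathtt{rest}(z)&(t,t')\notin V\\[2pt]
\mathtt{rest}(x)&\Leftarrow&x\mapsto()\\
\mathtt{rest}(x)&\Leftarrow&x\mapsto(z,z)*\mathtt{rest}(z)\\
\mathtt{rest}(x)&\Leftarrow&x\mapsto(t,u,v,z)*\mathtt{rest}(z)
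\end{array}$$

Two rules for the same predicate are separated by a length, a letter or the disequation $y\not\approx z$. The set is thus loc-deterministic.

Consider a model of $\phi_w$. The atom $\mathtt{seg}(x_1,y)$ forces $y=\ell_i'$ for some $i$, and allocates the cells before $\ell'_i$. The rule for $\mathtt{from}$ forces $d=\beta_i$, and passes on $t_i$ and $\alpha_i$. The index $c$ of $\mathtt{scan}$ counts the row ends met from position $i$ on. This predicate has no base rule, so it must call $\mathtt{hit}$. It does so exactly when $y'=\ell_j'$ for a position $j$ in the following row.

Then $\mathtt{hit}$ requires $\alpha_j=\alpha_i$. If $(t_i,t_j)\in V$, it also requires $d'=\beta_j$, and $d\not\approx d'$ becomes $\beta_i\ne\beta_j$. Otherwise $d'$ is unconstrained by the rules and can be chosen different from $d$.

Thus (2) holds iff the model has a defect. By Lemma 3.4, $\phi_w$ entails (2) iff $M$ does not halt on $w$. ∎

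### 3.3. Rules with Disequations between Data

If the rules may compare data, then they can find the second position by themselves.

**Theorem 3.6.** *There is a fixed deterministic set of width $4$ for which validity is undecidable for prefix $(1,0)$ and for prefix $(0,1)$, in each case with a fixed right-hand side.*

*Proof.* We add the following rules to the previous ones, for $c\in\{0,1,2\}$:

$$\begin{array}{rcll}
\mathtt{next}_{t,c}(x,u,v)&\Leftarrow&x\mapsto(z,z)*\mathtt{next}_{t,c}(z,u,v)\\
\mathtt{next}_{t,c}(x,u,v)&\Leftarrow&x\mapsto(t',u',v',z)*\mathtt{next}_{t,\min(2,c+\varepsilon(t'))}(z,u,v)\wedge u\not\approx u'\\
\mathtt{next}_{t,c}(x,u,v)&\Leftarrow&x\mapsto(t',u,v',z)*\mathtt{rest}(z)\wedge v\not\approx v'\\
\mathtt{next}_{t,c}(x,u,v)&\Leftarrow&x\mapsto(t',u,v,z)*\mathtt{rest}(z)&c\ne1\text{ or }(t,t')\notin V\\
\mathtt{next}_{t,1}(x,u,v)&\Leftarrow&x\mapsto(t',u,v,z)*\mathtt{next}_{t',\varepsilon(t')}(z,u,v)&(t,t')\in V\\[2pt]
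\mathtt{at}(x)&\Leftarrow&x\mapsto(t,u,v,z)*\mathtt{next}_{t,\varepsilon(t)}(z,u,v)\\[2pt]
\mathtt{find}(x,d)&\Leftarrow&x\mapsto(z,z)*\mathtt{find}(z,d)\\
\mathtt{find}(x,d)&\Leftarrow&x\mapsto(t,u,v,z)*\mathtt{find}(z,d)\wedge d\not\approx u\\
\mathtt{find}(x,d)&\Leftarrow&x\mapsto(t,d,v,z)*\mathtt{next}_{t,\varepsilon(t)}(z,d,v)
\end{array}$$

The disequations and side conditions make these rules deterministic. When started just after position $i$, with $t_i$, $\alpha_i$ and $\beta_i$, the predicate $\mathtt{next}$ moves to the next occurrence of $\alpha_i$. It succeeds if the two positions do not match, and starts again from there if they do. It fails if there is no further occurrence.

Hence, in a model of $\phi_w$, each of the formulas $\exists y.\,\mathtt{seg}(x_1,y)*\mathtt{at}(y)$ and $\exists d.\,\mathtt{find}(x_1,d)$ holds iff there is a break. We conclude by Lemma 3.4. ∎

## 4. Decision Procedure

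We now turn to the upper bounds. In this section $\mathfrak R$ is an arbitrary finite set of P-rules, and we fix a sequent $\phi\wedge\xi\vdash_{\mathfrak R}\exists\vec w.\,(\psi\wedge\zeta)$. We assume that $\phi$ and $\psi$ contain only predicate atoms. After substitution, we may also assume that no equation of $\zeta$ contains a quantified variable. Let $n$ be the size of the sequent, rules included. Let $k$, with $2\le k\le n$, bound the width and the total size of the two formulas. From now on, "constant" means a constant occurring in the sequent or in the rules.

The procedure examines in turn the stores that satisfy $\xi$. Only the equalities among free variables and constants matter, so there are $n^{O(k)}$ cases. Fix such a store $\mathfrak s$. A *completion* is a store that agrees with $\mathfrak s$ on the free variables of the sequent. The *named* values are the constants and the values of the free variables, and we denote their set by $\Omega$. A *permutation* is a sort-preserving bijection on values that fixes $\Omega$. Fixing a set always means fixing it pointwise.

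### 4.1. Interfaces

A *left derivation* is a derivation $\mathcal L$ of $\phi$ under $\mathfrak s$, on some heap $\mathfrak h$. For a node $\ell$, let $\mathcal L_\ell$ be the subtree at $\ell$ and $S_\ell$ its set of nodes.

**Definition 4.1.** The *interface* $I_\ell$ consists of the named values and of the values that occur both in an instance of $\mathcal L_\ell$ and in an instance outside $\mathcal L_\ell$. The *border* $B_\ell$ consists of the named locations and of the locations that are arguments of the head at $\ell$.

The interface contains all the arguments of the head at $\ell$, and $|B_\ell|\le2k$.

**Lemma 4.2.** *Every location occurring in $\mathcal L_\ell$ is in $B_\ell\cup S_\ell$, and every location of $I_\ell$ is in $B_\ell$.*

*Proof.* By (F1) and induction along the branches, a location occurring in $\mathcal L_\ell$ is an argument of the head at $\ell$ or a node of $S_\ell\setminus\{\ell\}$. Likewise, a location occurring at a node $\ell'$ is named, or is a child of $\ell'$ or of an ancestor of $\ell'$. A node of $S_\ell\setminus\{\ell\}$ has its parent in $S_\ell$, so it can occur outside $\mathcal L_\ell$ only if it is named. ∎

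In particular, every pointer of $\mathfrak h$ that enters or leaves $S_\ell$ has its target in $B_\ell$. Data values are not restricted in this way, and $I_\ell$ may be arbitrarily large.

### 4.2. Outlines

An *outline* is a finite multiset of pairs $(A,\Delta)$, where $A$ is a ground atom and $\Delta$ is a multiset of ground atoms. Its *size* is its total number of atoms. The outline of a partial derivation has one pair for each tree, made of the head and the open calls of that tree. *Grafting* replaces two pairs $(A,\Delta+\{A'\})$ and $(A',\Delta')$ by $(A,\Delta+\Delta')$.

Let $\mathcal T$ be a derivation tree with immediate subtrees $\mathcal T_1,\dots,\mathcal T_m$. We define $O(\mathcal T)$ as the set of outlines of size at most $3k$ that can be obtained by graftings from a sum $o_0+o_1+\dots+o_m$, where:

- $o_0$ is the outline of a single instance, of any rule, whose cell is the root cell of $\mathcal T$;
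- $o_j\in O(\mathcal T_j)$ for $1\le j\le m$.

For a left derivation $\mathcal L$, we define $O(\mathcal L)$ from its trees in the same way, with $o_0$ empty. By induction, $O(\mathcal T)$ is invariant under the permutations that fix the values of $\mathcal T$.

An outline is *accepting* if it consists of the pairs $(\mathfrak s'(\beta),\emptyset)$, for the atoms $\beta$ of $\psi$, where $\mathfrak s'$ is a completion satisfying $\zeta$. Permutations preserve this property.

**Lemma 4.3.** *Let $\mathcal L$ be a left derivation on $\mathfrak h$. Then $(\mathfrak s,\mathfrak h)$ satisfies the right-hand side iff $O(\mathcal L)$ contains an accepting outline.*

*Proof.* Grafting corresponds to attaching a tree to an open call of another tree. So every element of $O(\mathcal L)$ is the outline of a partial derivation on $\mathfrak h$, which gives one implication.

Conversely, let $\mathcal D$ be a derivation of $\psi$ on $\mathfrak h$ under a completion satisfying $\zeta$, and restrict it to $S_\ell$. At most $k$ trees of the restriction start at a root of $\mathcal D$. The other trees, and the open calls, correspond to the edges of $\mathcal D$ that enter or leave $S_\ell$. These edges have distinct targets in $B_\ell$. The outline of the restriction thus has size at most $3k$, and by induction it belongs to $O(\mathcal L_\ell)$. Therefore the outline of $\mathcal D$ belongs to $O(\mathcal L)$. ∎

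### 4.3. Types

A *piece* is a pair $(\mathcal T,I)$, where $\mathcal T$ is a derivation tree and $I$ consists of $\Omega$, the arguments of the head of $\mathcal T$, and possibly other values of $\mathcal T$. The values of $\mathcal T$ outside $I$ are *inner*. A *marked outline* is a pair $(o,X)$, where $X$ is a set of values of $o$ disjoint from $I$.

**Definition 4.4.** The *type* $\tau(\mathcal T,I)$ is the set of marked outlines $(\pi(o),X)$ such that $o\in O(\mathcal T)$, $\pi$ is a permutation fixing $I$, and $X$ contains the image under $\pi$ of every inner value of $o$.

The type is a union of orbits under the permutations fixing $I$. It does not change when the inner values of $\mathcal T$ are renamed.

Let $\mathcal T$ have root instance $\iota$ and immediate subtrees $\mathcal T_1,\dots,\mathcal T_m$, and consider pieces $(\mathcal T_j,I_j)$. Let $J$ be the union of $\Omega$, the $I_j$ and the values of $\iota$. The pieces are *separated* if their sets of inner values are pairwise disjoint and disjoint from $J$. The next lemma shows that the type of $\mathcal T$ can then be computed from their types.

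**Lemma 4.5.** *Assume that the pieces $(\mathcal T_j,I_j)$ are separated, and let $(\mathcal T,I)$ be a piece with $I\subseteq J$. A marked outline $(o,X)$ belongs to $\tau(\mathcal T,I)$ iff there exist:*

- *marked outlines $(o_j,X_j)\in\tau(\mathcal T_j,I_j)$, with the $X_j$ pairwise disjoint and disjoint from $J$;*
- *the outline $o_0$ of an instance with the same cell as $\iota$;*
- *an outline $o^*$ of size at most $3k$, obtained from $o_0+\dots+o_m$ by graftings;*
- *a permutation $\pi$ fixing $I$, such that $o=\pi(o^*)$ and $X$ contains the image of every value of $o^*$ in $X_1\cup\dots\cup X_m\cup(J\setminus I)$.*

*Proof.* The inner values of $(\mathcal T,I)$ are those of the pieces $(\mathcal T_j,I_j)$, together with $J\setminus I$. For the direct implication, take the outlines $o_j\in O(\mathcal T_j)$ given by the definition of $O(\mathcal T)$, and let $X_j$ be the set of inner values of $\mathcal T_j$ in $o_j$.

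For the converse, write $o_j=\pi_j(o_j')$ as in Definition 4.4. Let $Y_j\subseteq X_j$ be the image under $\pi_j$ of the inner values of $\mathcal T_j$ in $o'_j$. By the disjointness hypotheses, there is a permutation $\rho$ that fixes $J$, agrees with $\pi_j^{-1}$ on each $Y_j$, and sends all the remaining values of $o_0,\dots,o_m$ to values outside $\Omega$ and $\mathcal T$.

The map $\rho\pi_j$ fixes the values of $o'_j$ that are in $I_j$ or inner to $\mathcal T_j$. It sends the other values of $o'_j$ to values of neither kind. On $o'_j$ it thus agrees with a permutation fixing the values of $\mathcal T_j$, so $\rho(o_j)\in O(\mathcal T_j)$. As $\rho$ fixes the cell of $\iota$, we get $\rho(o^*)\in O(\mathcal T)$.

Every inner value of $\mathcal T$ in $\rho(o^*)$ is the image of a value in $Y_1\cup\dots\cup Y_m\cup(J\setminus I)$. Hence the permutation $\pi\rho^{-1}$ witnesses that $(o,X)\in\tau(\mathcal T,I)$. ∎

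The definition and the lemma apply unchanged to a whole left derivation, with $I=\Omega$, no root instance and $o_0$ empty.

### 4.4. The Algorithm

The *state* of a piece is the tuple $(A,I,E,\tau)$, where $A$ is its head, $E$ is the set of its nodes that belong to $I$, and $\tau$ is its type. States are stored up to permutation. Given a bound $N\ge n$, the procedure starts from the empty set of states and repeats the following step until no new state appears.

1. Choose an instance $\iota$, with head $A$, address $\ell$ and calls $A_1,\dots,A_m$.
2. Choose permuted copies $(A_j,I_j,E_j,\tau_j)$ of known states, such that the $E_j$ are pairwise disjoint and do not contain $\ell$.
3. Choose $I\subseteq J$ containing $\Omega$ and the arguments of $A$, with $|I|\le N$.
4. Add the state $(A,I,E,\tau)$, where $E=I\cap(\{\ell\}\cup E_1\cup\dots\cup E_m)$ and $\tau$ is given by Lemma 4.5.

Finally, it combines in the same way, with $I=\Omega$, states whose heads are the values of the atoms of $\phi$. It answers *not valid* if, for some store, one of the resulting types contains no accepting outline. Otherwise it answers *valid*.

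## 5. Properties of the Decision Procedure

### 5.1. Soundness and Running Time

**Lemma 5.1.** *The procedure runs in time $2^{N^{O(k^2)}}$. If it answers "not valid", then the sequent has a counter-model. It gives this answer whenever some counter-model has a left derivation in which all interfaces have at most $N$ elements.*

*Proof.* Every computed state is the state of a piece. Indeed, given pieces for the states chosen at Step 2, we can rename their inner values to make them separated. The conditions on the $E_j$ then ensure that all addresses are distinct, and Lemma 4.5 applies. The final step therefore yields the type of an actual left derivation, and Lemma 4.3 gives the second assertion.

Conversely, in a left derivation, the pieces $(\mathcal L_{\ell'},I_{\ell'})$ for the children $\ell'$ of a node $\ell$ are separated, and $I_\ell\subseteq J$. The pieces at the roots are separated too. If all interfaces have at most $N$ elements, then by induction all these states are computed. This gives the third assertion.

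An outline of size at most $3k$ has at most $3k^2$ arguments. There are thus $N^{O(k^2)}$ marked outlines up to permutations fixing $I$, and $2^{N^{O(k^2)}}$ states. A step combines at most $k$ states over a set $J$ of size $O(kN)$, so the number of steps up to permutation obeys the same bound. The type at Step 4 is computed by enumerating the witnesses of Lemma 4.5 up to permutations fixing $J$, in time $N^{O(k^3)}$. ∎

### 5.2. Completeness

It remains to show that small interfaces suffice. By Theorems 3.5 and 3.6, some hypothesis on the prefix is needed.

**Lemma 5.2.** *Consider a non-valid sequent of prefix $(a,b)$, and assume one of the following:*

1. *$\mathfrak R$ contains no disequation between data and $b\le1$;*
2. *$\mathfrak R$ is loc-deterministic and $a\le1$;*
3. *$\mathfrak R$ is deterministic and $a=b=0$.*

*Then some counter-model has a left derivation in which all interfaces have size $n^{O(k^2)}$.*

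*Proof.* Fix a store $\mathfrak s$ for which there is a counter-model. Among the counter-models $(\mathfrak s,\mathfrak h)$ and their left derivations $\mathcal L$, consider those with the fewest cells. Among these, choose one for which the number of non-named values in $\mathcal L$ is maximal.

Fix a node $\ell$. Write $S=S_\ell$ and $B=B_\ell$, and let $\bar S$ be the set of the other addresses. Call a value of $I_\ell$ *spare* if it is neither named nor an argument of the head at $\ell$. By Lemma 4.2, spare values are data. It suffices to bound their number.

Let $v$ be spare, and replace it by a fresh value $v'$ throughout $\mathcal L_\ell$. The head at $\ell$ is unchanged, so we get a left derivation on a heap $\mathfrak h'$, with the same number of cells and one more value. By maximality, $(\mathfrak s,\mathfrak h')$ satisfies the right-hand side. Let $\mathcal D'$ be a derivation of $\psi$ on $\mathfrak h'$, under a completion $\mathfrak s'$ that satisfies $\zeta$.

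In $\mathfrak h'$, the value $v$ occurs in no cell of $S$, and $v'$ occurs in no cell of $\bar S$. Let $\mu$ map $v'$ to $v$ and fix all other values, so that $\mu(\mathfrak h')=\mathfrak h$.

**Case 1.** The rules contain no disequation between data, so $\mu(\mathcal D')$ is a derivation of $\psi$ on $\mathfrak h$ under the completion $\mu\circ\mathfrak s'$. As $(\mathfrak s,\mathfrak h)$ is a counter-model, this completion falsifies $\zeta$. Since $v$ and $v'$ are not named, this means:

> (†) $\zeta$ contains a disequation between two quantified data variables $d,d'$ with $\mathfrak s'(d)=v$ and $\mathfrak s'(d')=v'$.

This is impossible if $b\le1$, so there is no spare value.

**Case 2.** The argument for (†) still applies, whichever $\mathfrak s'$ and $\mathcal D'$ are chosen. We show that it leaves few possibilities for $v$.

In a derivation of $\psi$, a quantified data variable $d$ is *carried* by the argument positions at which it occurs in $\psi$. If a position of a head carries $d$, then so do the positions of the calls at which the rule passes on the corresponding parameter. We say that $d$ is *read* at a node if such a parameter occurs in the tuple of the rule applied there.

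A variable that is never read can be given a fresh value at all the positions that carry it. This preserves the derivation and $\zeta$. We may thus assume that the variables in (†) are both read. Then $d$ is read in $\bar S$ and $d'$ is read in $S$. In the derivation $\mu(\mathcal D')$ on $\mathfrak h$, both have value $v$.

For $Z\in\{S,\bar S\}$, call a location *private to $Z$* if it occurs in a cell of $Z$ and is not in $B$. By Lemma 4.2, it then occurs in no cell outside $Z$. Let $y$ be the quantified location variable, if there is one. Its value cannot be private to both sides. Hence, for some $Z\in\{S,\bar S\}$, the value $v$ is *critical for $Z$*, in the following sense:

> There is a derivation $\mathcal D$ of $\psi$ on $\mathfrak h$, under some completion, in which the value of $y$ is not private to $Z$ and a quantified variable with value $v$ is read at a node of $Z$.

We now count the values that are critical for $Z$. Let $\kappa$ fix the constants and the locations occurring in the cells of $Z$, and send every other value to a default value of its sort. We choose a default location that occurs in no cell of $Z$. Every disequation of a rule compares a location with a field of the cell. So $\kappa$ maps each instance whose cell is in $Z$ to an instance of the same rule.

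Consider a node in $Z$ with head $A$. By (F2), applied to the images of instances, $\kappa(A)$ determines the rule used at this node and the images of its calls. By induction, $\kappa(A)$ determines the part of the derivation that is reached from this node without leaving $Z$: its nodes, its rules and the images of its calls. We call this the *run* of $\kappa(A)$. It does not depend on $\mathcal D$.

Let $v$ be critical, and follow the branch of $\mathcal D$ down to a node of $Z$ where the variable is read. Let $A_1,\dots,A_j$ be the heads at which the branch starts in $Z$ or enters $Z$. For $i<j$, let $A_i'$ be the call through which it next leaves $Z$. The roots of all these atoms are distinct elements of $B$. For a branch that starts in $Z$, this holds because its first node is named or is the value of $y$. In particular $j\le2k$. We make two observations.

- The atom $\kappa(A'_i)$ is determined by $\kappa(A_i)$ and the root of $A'_i$, because distinct calls in a derivation have distinct roots.
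- By (F1), no argument of $A_1$ is private to $Z$, and every argument of $A_{i+1}$ private to $Z$ is an argument of $A_i'$. So each argument of $\kappa(A_i)$ is a constant, a default value, an element of $B$ or, if $i>1$, an argument of $\kappa(A'_{i-1})$.

Thus $\kappa(A_j)$ is specified by at most $2k$ successive choices of a predicate, of $k$ arguments among $O(n)$ candidates, and of an exit in $B$. There are $n^{O(k^2)}$ possibilities.

Finally, some position of $A_j$ carries the variable to the node where it is read. This position and the run of $\kappa(A_j)$ determine the fields of $\mathfrak h$ against which it is matched, and hence determine $v$. So $n^{O(k^2)}$ values are critical for $Z$, and the same bound holds for the spare values.

**Case 3.** There is no quantifier. If a spare value exists, then $\mathfrak s$ satisfies $\zeta$, and so $\psi$ has no derivation on $\mathfrak h$ under $\mathfrak s$.

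A *trace* in a heap is a sequence of ground atoms with distinct roots. It starts with $\mathfrak s(\beta)$ for an atom $\beta$ of $\psi$. Each further atom is a call of the instance whose head is the preceding atom and whose cell is in the heap. The *route* of the trace records the occurrence of $\beta$ and the ranks of the chosen calls. By (F2), the route determines the trace.

A *border atom* is one whose root is in $B$. A trace has at most $2k$ border atoms. It starts at a border atom, and by Lemma 4.2 it enters and leaves $S$ only at border atoms. We define a set $W$ of at most $4k^2$ values, independent of $v$, and show that $v\in W$.

*Suppose that two traces in $\mathfrak h$ with different routes end at the same root.* Fix two such traces, and let $W$ be the set of arguments of their border atoms. If $v\notin W$, replace $v$ by $v'$ in their atoms with roots in $S$. The border atoms are unchanged, so we obtain two traces in $\mathfrak h'$ with the same routes and roots as before. By (F2), both are paths in $\mathcal D'$. They are different paths leading to the same node of a forest, which is impossible.

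*Suppose that there are no such traces.* Then at most $2k$ traces in $\mathfrak h$ end at a border atom. Let $W$ be the set of arguments of their last atoms.

Follow a branch of $\mathcal D'$ as long as its border atoms contain neither $v$ nor $v'$. By (F1), the instances met in $S$ do not contain $v$, and those met in $\bar S$ do not contain $v'$. So $\mu$ is injective on each of them and maps it to an instance. If this held for the whole of every branch, then $\mu(\mathcal D')$ would be a derivation of $\psi$ on $\mathfrak h$. Hence some branch reaches a first border atom containing $v$ or $v'$. Up to that atom, its image under $\mu$ is a trace in $\mathfrak h$, and the last atom of this trace contains $v$. Thus $v\in W$. ∎

### 5.3. The Classification

We can now assemble the lower and upper bounds.

**Theorem 5.3.** *Let $a,b\in\mathbb N\cup\{\infty\}$, and consider the validity problem for sequents of prefix $(a,b)$.*

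1. *For loc-deterministic sets of P-rules, it is undecidable if $a\ge2$ and $b\ge2$. Otherwise it is in 2-EXPTIME, and it is 2-EXPTIME-complete if moreover $a\ge1$.*
2. *In the decidable cases of Item 1 with $a\ge1$, it is EXPTIME-complete when the width and the size of the two formulas are bounded by any sufficiently large constant.*
3. *For deterministic sets of P-rules, it is decidable iff $a=b=0$.*

*Proof.* The lower bounds are Theorems 3.2, 3.5 and 3.6. In each case claimed to be decidable, Lemma 5.2 applies. By Lemma 5.1, the procedure with $N=n^{O(k^2)}$ then decides validity in time $2^{n^{O(k^4)}}$. This is doubly exponential in general, since $k\le n$, and simply exponential for fixed $k$. ∎

## 6. Conclusion

The absence of quantified locations is essential to the polynomial bound of [10]. With one of them, loc-deterministic rules of width 3 provably admit no polynomial algorithm, and rules of unbounded arity are as hard as the whole established fragment. We have also found the exact quantifier prefixes at which decidability is lost, for both deterministic classes of [10]. One quantified location can be handled because it lies on one side of any cut of the heap, and determinism then leaves few possible behaviors on the other side. Two quantified locations can relate arbitrary cells across the cut, and a single disequation between data is then enough to encode a Turing machine.

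The classification is complete for decidability, but not for complexity. We do not claim that the 2-EXPTIME bound is optimal when no location is quantified. In particular, we do not know whether the PTIME bound of [10] extends to a fixed number of quantified data variables at bounded width. Theorem 3.6 shows that any such extension must keep disequations between data out of the rules.

## References

[1] T. Antonopoulos, N. Gorogiannis, C. Haase, M. Kanovich, J. Ouaknine. Foundations for decision problems in separation logic with general inductive predicates. FoSSaCS 2014.

[2] H. Björklund, W. Martens, T. Schwentick. Optimizing conjunctive queries over trees using schema information. MFCS 2008.

[3] A. Chandra, D. Kozen, L. Stockmeyer. Alternation. *Journal of the ACM* 28(1), 1981.

[4] B. Cook, C. Haase, J. Ouaknine, M. Parkinson, J. Worrell. Tractable reasoning in a fragment of separation logic. CONCUR 2011.

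[5] M. Echenim, R. Iosif, N. Peltier. Entailment checking in separation logic with inductive definitions is 2-EXPTIME hard. LPAR 2020. arXiv:2004.07578.

[6] M. Echenim, R. Iosif, N. Peltier. Decidable entailments in separation logic with inductive definitions: beyond establishment. CSL 2021. arXiv:2007.00502.

[7] M. Echenim, R. Iosif, N. Peltier. Unifying decidable entailments in separation logic with inductive definitions. CADE 2021. arXiv:2012.14361.

[8] M. Echenim, R. Iosif, N. Peltier. Entailment is undecidable for symbolic heap separation logic formulæ with non-established inductive rules. *Information Processing Letters* 173, 2022.

[9] M. Echenim, N. Peltier. Two results on separation logic with theory reasoning. arXiv:2206.09389, 2022.

[10] M. Echenim, N. Peltier. Tractable and intractable entailment problems in separation logic with inductively defined predicates. *Fundamenta Informaticae* 194(1), 2025. arXiv:2305.08419.

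[11] R. Iosif, A. Rogalewicz, J. Šimáček. The tree width of separation logic with recursive definitions. CADE 2013.

[12] J. Katelaan, C. Matheja, F. Zuleger. Effective entailment checking for separation logic with inductive definitions. TACAS 2019.

[13] C. Matheja, J. Pagel, F. Zuleger. A decision procedure for guarded separation logic: complete entailment checking for separation logic with inductive definitions. *ACM Transactions on Computational Logic* 24(1), 2023.

[14] F. Neven, T. Schwentick, V. Vianu. Finite state machines for strings over infinite alphabets. *ACM Transactions on Computational Logic* 5(3), 2004.

[15] J. C. Reynolds. Separation logic: a logic for shared mutable data structures. LICS 2002.

[16] H. Seidl. Deciding equivalence of finite tree automata. *SIAM Journal on Computing* 19(3), 1990.
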